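# Coresets for Moving Polytopes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gärtner and Jaggi showed that certifying the distance of a polytope from the origin to relative accuracy $\epsilon$ takes $\Theta(\kappa)$ of its points in the worst case, where $\kappa=E/\epsilon$ and $E$ is the excentricity. We ask how many points are needed at a time when the polytope moves with $m$ parameters and the weights of the certificate must follow it continuously. We prove that the answer is

$$\Theta\left(\kappa+m\log\left(2+\frac{\log\kappa}{\log(2+m/\kappa)}\right)\right),$$

independently of the dimension and of the number of points. The lower bound already holds for translations of a rigid polytope.

If the distance only has to be approximated, without a certificate, the answer is $\Theta(\kappa+m)$. The two notions of approximation cost the same up to a constant for a polytope at rest, but they differ by a factor $\Theta(\log\log\kappa)$ when $m\approx\kappa$.

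As a consequence, we determine how many support vectors are needed by a large-margin classifier that depends continuously on $m$ hyperparameters.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Geometrical problems and computations

**General Terms:** Theory

**Keywords:** Coresets, Polytope Distance, Continuous Selections, Sparsity, Alexandrov Width, Support Vector Machines

## 1. INTRODUCTION

**Coresets in Motion.**
Let $P$ be a finite point set of diameter $D$ whose convex hull has distance $\rho>0$ from the origin. Building on work of Clarkson [5], Gärtner and Jaggi [9] showed that some convex combination of $\lceil E/\epsilon\rceil$ points of $P$ is an *$\epsilon$-approximation*, where $E=D^2/\rho^2$. Such a vector is almost shortest in $conv(P)$, and it is also the normal of a separating hyperplane that proves this. The bound is optimal up to a constant factor.

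The input often depends on parameters, such as the position of a query point or the hyperparameters of a kernel. The exact closest point then moves continuously. The sparse solutions of greedy algorithms do not, since they jump whenever a greedy choice changes. A continuous solution has to fade new points in while the old ones are still in use. With $m$ parameters, such transitions can overlap. *How many points does a continuous solution need at any one time?*

Write $\kappa:=E/\epsilon$. The static construction of [9] shows that $\Omega(\kappa)$ points are needed. Interpolating static solutions over a fine triangulation of the parameter domain shows that $O(m\kappa)$ suffice. We know of no earlier study of the question, and of no better bounds.

**Our Contributions and Related Work.**
We close this gap for all $m$. With logarithms to base 2, put

$$\Lambda:=\log\left(2+\frac{\log\kappa}{\log(2+m/\kappa)}\right).$$

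For $\kappa\ge512$, the worst-case sparsity of a continuous $\epsilon$-approximation lies between

$$\tfrac1{40}(\kappa+m\Lambda)\qquad\text{and}\qquad168(\kappa+m\Lambda)$$

(Theorems 5 and 10). In particular, the number of parameters and the static size do not multiply: up to $\kappa/\log\log\kappa$ parameters cost only a constant factor. We have not optimized the constants.

If the vector only has to be almost shortest, then $1+(\frac12\sqrt\kappa+\sqrt m)^2$ points suffice (Corollary 8). For $\epsilon\le\frac12$, at least $\max\{(1-\epsilon)^2\kappa/4,\,m\}$ are needed (Lemma 1). The factor $\Lambda$ is therefore the price of the certificate.

| Number of parameters | Distance only | With certificate |
|---|---|---|
| $m\le\kappa/\log\log\kappa$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| $\kappa/\log\log\kappa\le m\le\kappa$ | $\Theta(\kappa)$ | $\Theta(m\log\log\kappa)$ |
| $m\ge\kappa$ | $\Theta(m)$ | $\Theta(m\Lambda)$ |
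| $m\ge\kappa^{1+c}$, $c>0$ fixed | $\Theta(m)$ | $\Theta(m)$ |

*Table 1: Worst-case sparsity of continuous solutions, for $\epsilon\le\frac12$.*

The closest work in optimization concerns approximate solution paths [10, 11] and their extension to several parameters [4]. It covers the parameter domain by regions on which one solution stays good, and bounds the number of regions. The solution may jump between regions. Shi et al. [17] study a different kind of change, the merging of coresets for polytope distance.

In approximation theory, the static statement without a certificate is Maurey's lemma [14], recently sharpened in [19]. Continuity is known to restrict nonlinear approximation [6, 13]. Puchała [15] constructs continuous approximate representations by extreme points for moving convex sets. Our Theorem 7 is a version of Maurey's lemma for moving point sets, in which continuity costs $O(m)$ additional points.

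Our proofs use several known ideas. The lower bound rests on Alexandrov widths [2] and on soft thresholding, a classical tool for estimating them (cf. [18]). Its new ingredient is Lemma 3, which forces many nonzero weights without using up any dimension of the parameter space. For the upper bound, we push maps into lower skeleta in the manner of Federer and Fleming [7], moving along directions of concavity as in pipage rounding [1]. Comparing a concave penalty with a trace bound is also the mechanism of Friedland's static sparsification theorems [8]. Finally, our shrinking stages resemble recursive regularization [3] and the step size schedule of [12], and we telescope over tail averages as Shamir and Zhang do [16].

**Applications to Machine Learning.**
Training a support vector machine (SVM) is a polytope distance problem, and the certificate is what guarantees the margin. Our bounds thus give the worst-case number of support vectors of a classifier whose coefficients vary continuously with the kernel (Theorem 11).

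## 2. CONCEPTS AND DEFINITIONS

### 2.1 Three Notions of Approximation

We write $p|_x:=\langle p,x\rangle/\|x\|$, and $\Delta_n$ for the unit simplex in $\mathbb R^n$. Norms are Euclidean unless marked otherwise. Throughout, $0<\epsilon<1$ and $m\ge1$.

*Definition 1.* Let $conv(P)$ have distance $\rho>0$ from the origin. A point $x\in conv(P)$ is

i) an *$\epsilon$-approximation* if $p|_x\ge(1-\epsilon)\|x\|$ for all $p\in P$;

ii) an *$\epsilon$-margin solution* if $p|_x\ge(1-\epsilon)\rho$ for all $p\in P$;

iii) an *$\epsilon$-distance solution* if $(1-\epsilon)\|x\|\le\rho$.

All three conditions appear in [9]. Since $\min_{p\in P}p|_x\le\rho\le\|x\|$, the first implies the other two. The first can also be written as

$$\langle x,x-p\rangle\le\epsilon\|x\|^2\qquad\forall p\in P.\tag{1}$$

Each of these inequalities describes a ball, so the $\epsilon$-approximations form a convex set.

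### 2.2 Moving Polytopes

*Definition 2.* Let $T:=[-1,1]^m$. An *$m$-parameter family* $P(t)$ consists of continuous maps $p_1,\dots,p_n:T\to\mathbb R^d$. We write $A(t)$ for the matrix with columns $p_i(t)$, $D(t)$ for the diameter of $P(t)$, and $\rho(t)$ for the distance of its convex hull from the origin. The family has *excentricity at most $E$* if $\rho(t)>0$ and $D(t)^2\le E\rho(t)^2$ for all $t$.

*Definition 3.* A *continuous $\epsilon$-approximation* is a continuous map $\alpha:T\to\Delta_n$ such that $A(t)\alpha(t)$ is an $\epsilon$-approximation of $P(t)$ for every $t$. Continuous margin and distance solutions are defined likewise. The *sparsity* of $\alpha$ is the maximum over $t$ of the number of nonzero coordinates of $\alpha(t)$.

For given $m,E,\epsilon$, let $s_{\rm apx}$ be the least $s$ such that every $m$-parameter family of excentricity at most $E$ has a continuous $\epsilon$-approximation of sparsity at most $s$. Here $n$ and $d$ are arbitrary. Define $s_{\rm mar}$ and $s_{\rm dist}$ in the same way. Both are at most $s_{\rm apx}$.

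The problem can also be stated without weights.

*Definition 4.* A *moving $\epsilon$-coreset* assigns to every $t$ an index set $S(t)$, such that $conv\{p_i(t):i\in S(t)\}$ contains an $\epsilon$-approximation of $P(t)$, and each set $\{t:i\in S(t)\}$ is open in $T$.

Openness means that a point has to be present slightly before it is needed. As in [17], we only ask that the hull of a coreset *contain* an $\epsilon$-approximation. The definition in [9] asks that its closest point be one. Our lower bounds also cover that stricter notion, but our upper bounds make no claim about it.

OBSERVATION 1. *The supports of a continuous $\epsilon$-approximation form a moving $\epsilon$-coreset. Conversely, for every $\epsilon'\in(\epsilon,1)$, a moving $\epsilon$-coreset supports a continuous $\epsilon'$-approximation.*

For the converse, fix $t_0$ and take the weights of an $\epsilon$-approximation supported on $S(t_0)$. For $t$ near $t_0$, these weights are supported on $S(t)$ and give an $\epsilon'$-approximation. By convexity, a partition of unity glues these local solutions together. Our bounds on $s_{\rm apx}$ therefore also determine the worst-case size of moving coresets.

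## 3. LOWER BOUNDS ON THE SPARSITY OF CONTINUOUS SOLUTIONS

### 3.1 Simple Bounds

LEMMA 1.

*i) If $\kappa\ge4$, then $s_{\rm mar}\ge\lfloor\kappa/2\rfloor$.*

*ii) $s_{\rm dist}\ge(1-\epsilon)^2\kappa/4$.*

*iii) If $\epsilon\le\frac12$ and $\kappa>2$, then $s_{\rm dist}\ge m$.*

PROOF. i) For every $d\ge2$, [9, Lemma 2] gives $d$ points of excentricity $2\epsilon d$ such that every $\epsilon$-margin solution uses all of them. Take the constant family with $d=\lfloor\kappa/2\rfloor$.

ii) We use the usual simplex example $p_i=(1,\sqrt{E/2}\,(e_i-c))$, where $c$ is the barycenter of $\Delta_n$. It has $\rho=1$ and $D^2=E$. A convex combination $x$ of $k$ points satisfies $\|x\|^2\ge1+\frac E2(\frac1k-\frac1n)$. A distance solution satisfies $\|x\|^2\le1+2\epsilon/(1-\epsilon)^2$. Now let $n\to\infty$.

iii) Take the $m$ points $p_i(t)=1+\sqrt E\,|t_i|$ on the real line, and let $\alpha:T\to\Delta_m$ be continuous of sparsity less than $m$. For any $M>0$, Brouwer's theorem gives $t\in[0,1]^m$ with $t_i=\min\{1,M\alpha_i(t)\}$ for all $i$. Some $\alpha_i(t)$ vanishes, so $\rho(t)=1$. On the other hand, $A(t)\alpha(t)\ge1+\sqrt E(1-m/M)$. Since $\sqrt E>\sqrt{2\epsilon}\ge\epsilon/(1-\epsilon)$, this is not a distance solution when $M$ is large. □

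### 3.2 Widths of Sparse Maps

We will stack about $\Lambda$ layers of points and force about $m/2$ nonzero weights in every layer. The difficulty is that all layers must be crowded at the *same* parameter value. We therefore show that, on the set of parameters where one layer is crowded, its weights still perform an $m$-dimensional motion. This motion then drives the next layer.

*Definition 5.* Let $X\subseteq T$ be compact. A continuous map from $X$ to a Euclidean space is *thin* if its image lies in a finite union of affine subspaces of dimension less than $m$. The *width* of a continuous map $f$ on $X$ is

$$w(f,X):=\inf_{\hat f\text{ thin}}\ \max_{t\in X}\|f(t)-\hat f(t)\|,$$

with $w(f,\emptyset):=0$.

Clearly $w(cf,X)=c\,w(f,X)$ for $c>0$. Changing $f$ by at most $\delta$ at every point changes its width by at most $\delta$.

LEMMA 2. *If $X\subseteq T$ is the ball of radius $r$ around the origin, then $w(\mathrm{id},X)\ge r$.*

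PROOF. Suppose that $\hat f$ is continuous and $\|\hat f(t)-t\|\le r'<r$ on $X$. For $\|y\|\le r-r'$, the map $t\mapsto y+t-\hat f(t)$ sends $X$ to itself. At a fixed point we have $\hat f(t)=y$. So the image of $\hat f$ contains an $m$-dimensional ball, and $\hat f$ is not thin. □

LEMMA 3. *Let $K\ge m$ and $\tau>0$. Let $\gamma:X\to\mathbb R^N_{\ge0}$ be continuous, with at most $K$ nonzero coordinates at each point, and let $V$ be a matrix with $N$ columns of norm at most one. Put*

$$X':=\{t\in X:\text{at least }m/2\text{ coordinates of }\gamma(t)\text{ are}\ge\tau\}.$$

*If $w(V\gamma,X)>4K\tau$, then $w(\gamma,X')\ge\tau\sqrt{m/2}$.*

PROOF. Padding with zeros, we may assume $N\ge m$. Let $a(t)$ be the $\lceil m/2\rceil$-th largest coordinate of $\gamma(t)$. This function is continuous, and $X'=\{a\ge\tau\}$ is compact.

Suppose that the conclusion fails. Then some thin map $\hat\gamma$ on $X'$ satisfies $\|\hat\gamma-\gamma\|<\tau\sqrt{m/2}$. Define

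$$\tilde\gamma:=\gamma+\min\{1,a/\tau-1\}\,(\hat\gamma-\gamma)\ \text{ on }X',\qquad\tilde\gamma:=\gamma\ \text{ on }X\setminus X'.$$

The map $\tilde\gamma$ is continuous on $X$, and $\|\tilde\gamma-\gamma\|<\tau\sqrt{m/2}$. Hence at each $t$, fewer than $m/2$ indices satisfy $|\tilde\gamma_i-\gamma_i|>\tau$. Call these indices *exceptional*.

Let $\Psi$ be the soft thresholding map $\Psi(y)_i:=\max\{y_i-3\tau,0\}$. We claim that $\Psi(\tilde\gamma)$ is thin on all of $X$.

- Where $a\ge2\tau$, it equals $\Psi(\hat\gamma)$. Since $\Psi$ is piecewise affine with finitely many pieces, these values lie in finitely many affine subspaces of dimension less than $m$.
- Where $a<2\tau$, fewer than $m/2$ indices satisfy $\gamma_i\ge2\tau$. Every nonzero coordinate of $\Psi(\tilde\gamma)$ is one of these or is exceptional. So these values lie in coordinate subspaces of dimension less than $m$.

The vector $\Psi(\tilde\gamma)-\Psi(\gamma)$ has norm at most $\tau\sqrt{m/2}$. Its nonzero coordinates are exceptional or belong to the support of $\gamma$, so there are at most $2K$ of them. Its $\ell_1$-norm is thus at most $\tau\sqrt{mK}\le K\tau$. Also $\|\Psi(\gamma)-\gamma\|_1\le3K\tau$. Therefore

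$$\|V\Psi(\tilde\gamma)-V\gamma\|\le\|\Psi(\tilde\gamma)-\gamma\|_1\le4K\tau.$$

Since $V\Psi(\tilde\gamma)$ is thin, this contradicts the hypothesis. □

### 3.3 A Polytope with Many Layers

LEMMA 4. *Let $\kappa\ge512$, let $K\ge\max\{m,\kappa\}$ be an integer, and put $B:=12800K^2/(m\kappa)$. There are an integer $J\ge1$ and an $m$-parameter family of translates of one point set such that*

*i) $2^J>\log\kappa/\log(8B)$;*

*ii) the family has excentricity at most $E$;*

*iii) every continuous $\epsilon$-margin solution of sparsity at most $K$ has sparsity at least $Jm/2$.*

PROOF. i) Put $\eta:=8/\kappa$, $b_1:=\frac18$ and $b_{j+1}:=b_j^2/B$. Then $b_j=B(8B)^{-2^{j-1}}$ decreases to zero, and $b_1\ge8\eta$. Let $J$ be the largest index with $b_J\ge8\eta$. From $b_{J+1}<8\eta$ we get $(8B)^{2^J}>B\kappa/64\ge\kappa$, which is i).

ii) Put $c_1:=1$ and $c_j:=\sqrt{8\eta/b_j}\le1$ for $2\le j\le J$. Let $M:=\lceil4/\eta^2\rceil$.

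We define mutually orthogonal spaces $H_0,\dots,H_J$, starting with $H_0:=\mathbb R^m$. Given $H_{j-1}$, choose a finite set $N_j$ of unit vectors in it such that

$$\max_{v\in N_j}\langle u,v\rangle\ge\tfrac12\|u\|\qquad\forall u\in H_{j-1}.$$

Layer $j$ is indexed by $I_j:=N_j\times\{1,\dots,M\}$, and $H_j$ has an orthonormal basis $(e_i)_{i\in I_j}$. With $h:=\sqrt{8/E}$, the point with index $i=(v,l)\in I_j$ is

$$p_i(t):=(h,\ t+q_i)\in\mathbb R\oplus H_0\oplus\dots\oplus H_J,\qquad q_i:=e_i-c_jv.$$

Here $t\in T\subset H_0$. As $\|q_i\|\le\sqrt2$, we have $D(t)^2\le8$. Together with $\rho(t)\ge h$, this gives ii).

iii) Let $\alpha$ be such a solution, and let $\alpha^{(j)}(t)\in H_j$ be its weights on layer $j$. Put $\alpha^{(0)}(t):=t$. Let $V_j:H_j\to H_{j-1}$ be the linear map sending $e_{(v,l)}$ to $v$. The solution vector is $x=(h,u)$ with $u=t+\sum_i\alpha_iq_i$. Writing $u_j$ for the component of $u$ in $H_j$, we have

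$$u_{j-1}=\alpha^{(j-1)}-c_jV_j\alpha^{(j)}\qquad(1\le j\le J).$$

From now on, $t$ lies in the ball $X_0$ of radius $\frac14$ around the origin. In particular $\|u\|\le2$.

*Each layer must nearly cancel the previous one.* The margin condition gives $\langle x,p_i\rangle\ge(1-\epsilon)\rho\|x\|\ge(1-\epsilon)h^2$. Since $\epsilon h^2=\eta$, this means $\langle u,t+q_i\rangle\ge-\eta$. For $i=(v,l)\in I_j$, it reads

$$c_j\langle u_{j-1},v\rangle\le\eta+\langle u_j,e_{(v,l)}\rangle+\langle u_0,t\rangle.$$

For every $v$, some $l$ satisfies $\langle u_j,e_{(v,l)}\rangle\le2/\sqrt M\le\eta$. Maximizing over $v$, we obtain

$$\tfrac12c_j\|u_{j-1}\|\le2\eta+\tfrac14\|u_0\|.$$

The case $j=1$ gives $\|u_0\|\le8\eta$. Substituting this back yields

$$\|\alpha^{(j-1)}-c_jV_j\alpha^{(j)}\|\le8\eta/c_j\qquad\text{on }X_0,\quad1\le j\le J.\tag{2}$$

*The motion passes through all layers.* Put $\tau_j:=b_j/(5K)$. Let $X_j$ be the compact set of those $t\in X_{j-1}$ at which at least $m/2$ coordinates of $\alpha^{(j)}(t)$ are at least $\tau_j$. We show by induction that

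$$w(V_j\alpha^{(j)},X_{j-1})\ge b_j\qquad(1\le j\le J).\tag{3}$$

For $j=1$, Lemma 2 and (2) show that the width is at least $\frac14-8\eta\ge b_1$. Now assume (3) for some $j$. Since $b_j>4K\tau_j$, Lemma 3 gives

$$w(\alpha^{(j)},X_j)\ge\tau_j\sqrt{m/2}=\sqrt{32\eta\,b_{j+1}},\tag{4}$$

where the equality holds by the choice of $B$. If $j<J$, the right-hand side equals $2c_{j+1}b_{j+1}$, while the error in (2) is $8\eta/c_{j+1}=c_{j+1}b_{j+1}$. Hence

$$w(c_{j+1}V_{j+1}\alpha^{(j+1)},X_j)\ge c_{j+1}b_{j+1},$$

which is (3) for $j+1$.

By (4) for $j=J$, the set $X_J$ is nonempty. At any of its points, each of the $J$ layers carries at least $m/2$ nonzero weights. □

THEOREM 5. *For $\kappa\ge512$ and all $m\ge1$,*

$$s_{\rm apx}\ge s_{\rm mar}\ge\tfrac1{40}(\kappa+m\Lambda).$$

*This already holds for families of translates of one point set.*

PROOF. If $m\Lambda<\kappa$, use Lemma 1 i). Otherwise apply Lemma 4 with $K:=\lceil m\Lambda\rceil\le2m\Lambda$. Write $\Gamma:=2+m/\kappa$. Then $8B\le2^{19}\Lambda^2\Gamma$, so $\log(8B)\le(20+2\log\Lambda)\log\Gamma$. Since $\log\kappa/\log\Gamma=2^\Lambda-2$, we get

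$$2^J>\frac{2^\Lambda-2}{20+2\log\Lambda}.$$

For $\Lambda\ge10$, the right-hand side is at least $2^{\Lambda/2}$. For $\Lambda<10$, we use $J\ge1$. In both cases $J\ge\Lambda/10$. Every continuous margin solution therefore has sparsity at least

$$\min\{K,Jm/2\}\ge m\Lambda/20\ge(\kappa+m\Lambda)/40.\qquad□$$

The number of points in this construction grows like a tower of exponentials of height $J$. We have not tried to reduce it.

## 4. UPPER BOUNDS: CONSTRUCTING MOVING CORESETS

The results of this section are existence statements. We do not bound running times or the modulus of continuity of the weights.

### 4.1 Continuous Sparsification

Consider a family with $D(t)\le1$ for all $t$. In this subsection, its convex hulls may contain the origin. Fix an integer $k\ge1$ and a number $0<\theta<1$, and put $\lambda:=1/(2\theta)$.

We work in the product of simplices $Z:=(\Delta_n)^k\subset\mathbb R^{nk}$. For $z=(z^1,\dots,z^k)\in Z$, let $\bar z:=\frac1k\sum_jz^j\in\Delta_n$ and

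$$\Phi_t(z):=\|A(t)\bar z\|^2+\frac{\lambda}{k^2}\left(k-\|z\|^2\right)\ \ge\ \|A(t)\bar z\|^2.$$

Let $Z_s$ be the union of the faces of $Z$ of dimension at most $s$. A point of $Z_s$ has at most $k+s$ nonzero coordinates. On a large face, $\Phi_t$ is concave in more than $m$ independent directions. This leaves enough room to choose a way to the boundary continuously in $t$.

LEMMA 6. *Assume that the maps $p_i$ are Lipschitz. Let $s$ be an integer with $m/(1-\theta)<s\le\dim Z$, and let $z:T\to Z_s$ be continuous. For every $\delta>0$, there is a continuous $z':T\to Z_{s-1}$ with*

$$\Phi_t(z'(t))\le\Phi_t(z(t))+\delta\qquad\forall t\in T.$$

PROOF. Fix an $s$-dimensional face $F$ with relative boundary $\partial F$, and let $T_F:=z^{-1}(F)$. We construct $z':T_F\to\partial F$ so that $z'(t)=z(t)$ whenever $z(t)\in\partial F$. The maps for the different faces then agree on their common domains. The sets $T_F$ form a finite closed cover of $T$, so the maps combine continuously.

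Let $I$ be the set of coordinates that do not vanish identically on $F$, and let $I_j$ be its part in the $j$-th factor. The direction space $U$ of $F$ is the orthogonal sum of the spaces $U_j$ of zero-sum vectors supported on $I_j$.

*Directions of concavity.* Define a positive semidefinite operator $Q(t)$ on $U$ by $\langle\xi,Q(t)\xi\rangle=\|\sum_jA(t)\xi^j\|^2$. The quadratic part of $\Phi_t$ along $U$ is $k^{-2}\langle\xi,(Q(t)-\lambda)\xi\rangle$. If $\bar p_j$ is the mean of the points indexed by $I_j$, then $U_j$ contributes

$$\sum_{i\in I_j}\|p_i-\bar p_j\|^2=\frac1{|I_j|}\sum_{\{i,i'\}\subseteq I_j}\|p_i-p_{i'}\|^2\le\frac{|I_j|-1}2$$

to the trace of $Q(t)$. So the trace is at most $s/2$, and at most $\theta s$ eigenvalues are $\ge\lambda$.

Let $R(t)$ be the positive part of the operator $\lambda-Q(t)$. It has rank at least $(1-\theta)s>m$, and $\Phi_t$ is concave along every direction in its range. Taking the positive part is the nearest point map onto the positive semidefinite cone, so $R(t)$ is Lipschitz in $t$.

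*Choosing a direction.* Let $L$ bound both the diameter of $Z$ and $|\langle\nabla\Phi_t(y),y'-y\rangle|$ for all $t\in T$ and $y,y'\in Z$. Put $\sigma:=\delta/(2(L+|I|))$. Let $\tau>0$ be a small number to be fixed later, and put

$$\mu(t):=\min_{i\in I}z_i(t),\qquad T':=\{t\in T_F:\mu(t)\ge\tau\}.$$

For $t\in T'$, define $g(t)\in U$ by

$$\langle g(t),\xi\rangle=\langle\nabla\Phi_t(z(t)),\xi\rangle+\sigma\sum_{i\in I}\frac{\xi_i}{z_i(t)}\qquad\forall\xi\in U.$$

Since $R(t)$ has rank greater than $m$, general position (Lemma 12 in the Appendix) gives a continuous $\tilde g:T'\to U$ with $\|\tilde g-g\|\le\sigma$ and $R\tilde g\ne0$ everywhere. Let $\xi(t)$ be the positive multiple of $-R(t)\tilde g(t)$ for which $z(t)+\xi(t)\in\partial F$. It is continuous on $T'$, because $z(t)$ lies in the relative interior of $F$ there.

As $R$ is positive semidefinite, $\langle\tilde g,\xi\rangle\le0$. Hence

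$$\langle\nabla\Phi_t(z),\xi\rangle+\sigma\sum_{i\in I}\frac{\xi_i}{z_i}\le\sigma L.$$

Every ratio $\xi_i/z_i$ is at least $-1$. This has two consequences:

$$\langle\nabla\Phi_t(z),\xi\rangle\le\sigma(L+|I|)=\frac\delta2,\qquad\frac{\xi_i}{z_i}\le L':=L+\frac L\sigma+|I|\quad\forall i\in I.\tag{5}$$

Note that $L'$ does not depend on $\tau$.

*Moving to the boundary.* Define a continuous map $\hat z:T_F\to F$ by

$$\hat z:=z+\min\{1,\mu/\tau-1\}\,\xi\ \text{ on }T',\qquad\hat z:=z\ \text{ on }T_F\setminus T'.$$

Concavity along $\xi$ and the first inequality of (5) give $\Phi_t(\hat z)\le\Phi_t(z)+\delta/2$. Where $\mu\ge2\tau$, we have $\hat z\in\partial F$. Elsewhere, the second inequality of (5) gives $\min_{i\in I}\hat z_i\le2\tau(1+L')$. So the distance of $\hat z(t)$ from $\partial F$ tends to zero with $\tau$, uniformly in $t$.

Let $\pi$ be the radial projection onto $\partial F$ from the barycenter of $F$. For small $\tau$, the map $z':=\pi\circ\hat z$ is defined and continuous, and $\Phi_t(z')\le\Phi_t(\hat z)+\delta/2$. If $z(t)\in\partial F$, then $t\notin T'$ and $z'(t)=z(t)$, as required. □

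THEOREM 7. *Let $P(t)$ be an $m$-parameter family with $D(t)\le1$. For every integer $k\ge1$ and every $0<\theta<1$, there is a continuous $\alpha:T\to\Delta_n$ of sparsity at most $k+m/(1-\theta)$ with*

$$\|A(t)\alpha(t)\|^2\le\rho(t)^2+\frac1{2\theta k}\qquad\forall t\in T.$$

*In particular, sparsity $k+2m$ suffices for an error of $1/k$.*

PROOF. Let $\delta>0$. Replace the maps $p_i$ by their piecewise linear interpolants on a common fine triangulation of $T$. This keeps $D(t)\le1$, and changes $\|A(t)\alpha\|^2$ by at most $\delta$ for all $t$ and all $\alpha\in\Delta_n$.

Let $\alpha_0(t)$ minimize $\|A(t)\alpha\|^2+\delta\|\alpha\|^2$ over $\Delta_n$. The minimizer is unique, and hence continuous in $t$. Since $\frac1n\le\|\alpha\|^2\le1$ on $\Delta_n$, the map $z:=(\alpha_0,\dots,\alpha_0)$ satisfies

$$\Phi_t(z(t))\le\rho(t)^2+\delta+\frac\lambda k\left(1-\frac1n\right).$$

Apply Lemma 6 repeatedly, until the map takes values in some $Z_s$ with $s\le m/(1-\theta)$. This takes at most $nk$ steps. The average $\alpha:=\bar z$ of the final map has the required sparsity. For the original family, its error is at most $\frac\lambda k(1-\frac1n)+(nk+3)\delta$. For small $\delta$, this is at most $\lambda/k$. □

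From now on, we divide a family of excentricity at most $E$ by the continuous function $\sqrt E\rho(t)$. This does not affect which weights are solutions, and it gives

$$D(t)\le1,\qquad\epsilon\rho(t)^2=1/\kappa.\tag{6}$$

COROLLARY 8. *We have $s_{\rm dist}\le1+(\frac12\sqrt\kappa+\sqrt m)^2$. For $\epsilon\le\frac12$ and $\kappa>2$, it follows that $s_{\rm dist}=\Theta(\kappa+m)$.*

PROOF. Take $\theta:=\sqrt\kappa/(\sqrt\kappa+2\sqrt m)$ and $k:=\lceil\kappa/(4\theta)\rceil$ in Theorem 7. By (6), the resulting vector satisfies $\|x\|^2\le(1+2\epsilon)\rho^2\le\rho^2/(1-\epsilon)^2$. The sparsity is at most $1+\frac\kappa{4\theta}+\frac m{1-\theta}$, which equals the stated bound. The lower bound is Lemma 1. □

### 4.2 Certificates by Shrinking Polytopes

An error of $1/k$ in the squared distance only bounds the left-hand side of (1) by $O(1/\sqrt k)$. In the static setting, one runs Gilbert's algorithm further and stops at an iterate with a small gap [5, 9]. But the stopping time jumps as $t$ varies. We instead use a schedule that is fixed in advance. Each stage commits most of the remaining weight, and leaves a small part with which the later stages correct its error.

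ALGORITHM 1. (SHRINKING POLYTOPES). *We are given positive integers $k_1,\dots,k_J$ and positive numbers $W_1=1,W_2,\dots,W_J$ with $W_{j+1}\le W_j/2$. Put $W_{J+1}:=0$, $w_j:=W_j-W_{j+1}$ and $y_0:=0$.*

*In stage $j=1,\dots,J$, let $r_j(t)$ be the distance from the origin to the polytope*

$$C_j(t):=y_{j-1}(t)+W_j\,conv(P(t)).$$

*Apply Theorem 7 to the translated family $P(t)+y_{j-1}(t)/W_j$. This gives $x_j(t)\in conv(P(t))$, with continuous weights of sparsity at most $k_j+2m$, such that*

$$v_j:=y_{j-1}+W_jx_j\quad\textit{satisfies}\quad\|v_j\|^2\le r_j^2+W_j^2/k_j.\tag{7}$$

*Put $y_j:=y_{j-1}+w_jx_j$. After the last stage, return $x:=y_J=\sum_jw_jx_j$.*

The output has continuous weights in $\Delta_n$, of sparsity at most $\sum_jk_j+2mJ$.

LEMMA 9. *Let $\delta_j:=\sum_{i=j}^JW_i^2/k_i$. For all $t$ and all $p\in P(t)$, the output of Algorithm 1 satisfies*

$$\langle x,x-p\rangle\le W_J+\frac52\sum_{j=1}^{J-1}\frac{\delta_j}{W_{j+1}}.$$

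PROOF. Fix $t$. The polytopes are nested, $C_1\supseteq\dots\supseteq C_J$, and all of them contain $x=v_J$. For $j<J$ we have $v_j=y_j+W_{j+1}x_j\in C_{j+1}$, so (7) gives $r_{j+1}^2\le r_j^2+W_j^2/k_j$. Adding these inequalities and (7) for the last stage, we obtain $\|x\|^2\le r_j^2+\delta_j$ for all $j$. Hence

$$2\langle x,x-v\rangle=\|x\|^2-\|v\|^2+\|x-v\|^2\le\delta_j+\|x-v\|^2\qquad\forall v\in C_j.\tag{8}$$

The midpoint of $x$ and $v_j$ lies in $C_j$. The parallelogram law therefore gives

$$\|x-v_j\|^2\le2\|x\|^2+2\|v_j\|^2-4r_j^2\le4\delta_j.\tag{9}$$

Consider the tail averages $\bar x_j:=W_j^{-1}\sum_{i\ge j}w_ix_i\in conv(P)$. They run from $\bar x_1=x$ to $\bar x_J=x_J$. For $j<J$, we have

$$v_j-x=W_{j+1}(x_j-\bar x_{j+1}),\qquad\bar x_j-\bar x_{j+1}=\frac{w_j}{W_j}(x_j-\bar x_{j+1}).\tag{10}$$

The reflection of $v_j$ in the point $x$ is

$$2x-v_j=y_{j-1}+(W_j-2W_{j+1})x_j+2W_{j+1}\bar x_{j+1}.$$

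It lies in $C_j$, because $W_j\ge2W_{j+1}$. Inserting it into (8) and using (9), we get $\langle x,v_j-x\rangle\le\frac52\delta_j$. By (10),

$$\langle x,\bar x_j-\bar x_{j+1}\rangle\le\frac{5\delta_j}{2W_{j+1}}\qquad(j<J).\tag{11}$$

Finally, insert $v=y_{J-1}+W_Jp\in C_J$ into (8). Here $x-v=W_J(x_J-p)$, $\|x_J-p\|\le1$ and $\delta_J\le W_J^2$. Thus $\langle x,\bar x_J-p\rangle\le W_J$. Adding the inequalities (11) proves the lemma. □

The $j$-th term of this bound is about $W_j^2/(k_jW_{j+1})$. So the remaining weight may be *squared* in each stage. This mirrors the recursion $b_{j+1}=b_j^2/B$ in Lemma 4.

THEOREM 10. *For $\kappa\ge1$ and all $m\ge1$,*

$$s_{\rm mar}\le s_{\rm apx}\le168(\kappa+m\Lambda).$$

PROOF. Assume (6), and let $\Gamma:=2+m/\kappa$. Run Algorithm 1 with

$$J:=\lceil\Lambda\rceil+1,\qquad W_j:=4^{1-j}\,\Gamma^{1-2^{j-1}},\qquad k_j:=\lceil84\,\Gamma\kappa\,2^{-j}\rceil.$$

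Then $W_1=1$. For $j<J$, we have $W_{j+1}\le W_j/8$ and $W_j^2/W_{j+1}=16\cdot4^{-j}\Gamma$. The numbers $2^jW_j^2$ decrease by a factor of at least 32 in each step, so

$$\delta_j\le\frac{32}{31}\cdot\frac{2^jW_j^2}{84\,\Gamma\kappa},\qquad\frac{5\delta_j}{2W_{j+1}}\le\frac{1280}{31\cdot84}\cdot\frac{2^{-j}}\kappa\le\frac{2^{-j}}{2\kappa}.$$

Moreover, $J\ge2$ and $2^{J-1}-1\ge\log\kappa/\log\Gamma$, so $W_J\le1/(4\kappa)$. Lemma 9 now gives

$$\langle x,x-p\rangle\le1/\kappa=\epsilon\rho^2\le\epsilon\|x\|^2\qquad\forall p\in P(t).$$

By (1), the output is a continuous $\epsilon$-approximation. Since $J\le3\Lambda$, its sparsity is at most

$$84\,\Gamma\kappa+(2m+1)J\le168\kappa+84m+9m\Lambda\le168(\kappa+m\Lambda).\qquad□$$

### 4.3 Distance Between Two Polytopes

For two polytopes with diameters $D_1,D_2$ at distance $\rho$, the excentricity of the pair is $(D_1+D_2)^2/\rho^2$ [9]. A continuous solution now consists of continuous convex weights on each of $P_1(t)$ and $P_2(t)$. The difference of the two resulting points must be a solution for the set of all differences $p-q$, with $p\in P_1(t)$ and $q\in P_2(t)$. Sparsity counts the nonzero weights on both sides.

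OBSERVATION 2. *Let $\kappa\ge512$. For $m$-parameter families of pairs of excentricity at most $E$, the worst-case sparsity of continuous $\epsilon$-approximations is $\Theta(\kappa+m\Lambda)$. The same holds for continuous $\epsilon$-margin solutions.*

Indeed, the set of differences has diameter at most $D_1+D_2$, so Theorem 10 applies to it. The two marginals of the resulting weights are continuous, and together they have at most twice as many nonzero entries. For the lower bound, let $P_1(t)$ be the family of Theorem 5 and let $P_2(t)=\{0\}$.

## 5. APPLICATIONS TO MACHINE LEARNING

Consider $n$ labeled examples whose positive semidefinite kernel matrix $G(t)$ depends continuously on $t\in T$. The parameters might be one bandwidth per feature, or the mixing weights of several kernels, so $m$ can be large. We assume that the two classes are strictly separable in feature space for every $t$.

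By a *continuous classifier* we mean continuous convex weights on each of the two classes, together with a continuous offset. The normal of its hyperplane is the difference of the two weighted means in feature space. Up to scaling, this is the usual dual form of an SVM. Its *support vectors* at $t$ are the examples of nonzero weight.

THEOREM 11. (SPARSITY OF CONTINUOUSLY TUNED SVMS). *Let $0<\mu<1$ and $\kappa:=E/(1-\mu)\ge512$. If the pair of classes has excentricity at most $E$ for all $t$, then some continuous classifier attains a $\mu$-fraction of the optimal margin at every $t$ and never has more than $336(\kappa+m\Lambda)$ support vectors.*

*For some such instances, every continuous classifier with this margin guarantee has at least $(\kappa+m\Lambda)/40$ support vectors at some $t$.*

PROOF. Put $\epsilon:=1-\mu$.

*Upper bound:* The columns of $G(t)^{1/2}$ depend continuously on $t$ and have the prescribed scalar products. Split them by label into $P_1(t)$ and $P_2(t)$. The construction in Observation 2 gives continuous weights of the stated sparsity, whose normal $x$ satisfies $(p-q)|_x\ge\mu\rho$ for all $p\in P_1$ and $q\in P_2$. Place the hyperplane midway between $\min_{p\in P_1}p|_x$ and $\max_{q\in P_2}q|_x$. This offset is continuous. The margin is at least $\mu\rho/2$, and the optimal margin is $\rho/2$.

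*Lower bound:* Use the linear kernel on the hard pair of Observation 2. A classifier of margin at least $\mu\rho/2$ satisfies $(p-q)|_x\ge\mu\rho$ for all $p\in P_1$ and $q\in P_2$. Its weights therefore form a continuous $\epsilon$-margin solution, and Theorem 5 applies. □

**Soft margins.** The SVM with $\ell_2$-loss and regularization parameter $C$ is the hard-margin problem for the kernel matrix $G+I/C$, a standard equivalence also used in [9, Section 5]. The upper bound thus holds for this variant too, with margin and excentricity measured in the modified kernel. The constant $C$ may itself be one of the $m$ parameters.

## APPENDIX

### A. THE GENERAL POSITION ARGUMENT

LEMMA 12. *Let $X\subset\mathbb R^m$ be compact, and let $R(t)$ be an $s\times s$ matrix that is Lipschitz in $t\in X$ and always has rank greater than $m$. For every continuous $g:X\to\mathbb R^s$ and every $\sigma>0$, there is a continuous $\tilde g:X\to\mathbb R^s$ with $\|\tilde g(t)-g(t)\|\le\sigma$ and $R(t)\tilde g(t)\ne0$ for all $t\in X$.*

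PROOF. Choose a polynomial map $g_1$ within $\sigma/2$ of $g$ on $X$. Call $v\in\mathbb R^s$ *bad* if $R(t)(g_1(t)+v)=0$ for some $t\in X$.

The set $X$ is covered by finitely many relatively open sets, on each of which a fixed $(m+1)\times(m+1)$ submatrix of $R(t)$ is invertible. On such a set, the corresponding $m+1$ equations express $m+1$ coordinates of $v$ as a locally Lipschitz function of $t$ and of the other $s-m-1$ coordinates. The bad vectors thus lie in finitely many locally Lipschitz images of subsets of $\mathbb R^{m}\times\mathbb R^{s-m-1}=\mathbb R^{s-1}$. These images have measure zero in $\mathbb R^s$.

Take a vector $v$ with $\|v\|\le\sigma/2$ that is not bad, and put $\tilde g:=g_1+v$. □
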